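# Random density matrices: How many moments of the squared Bures distance identify the Hilbert-Schmidt ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean and variance of the squared Bures distance between a fixed state and a Hilbert-Schmidt random state are known exactly and serve as benchmarks for chaotic systems. We determine how much such benchmarks can certify. Consider ensembles of $n$-dimensional density matrices whose first $k$ moments of this distance take the Hilbert-Schmidt values exactly, for every fixed state. For equal subsystem dimensions and $k=o(n)$, their largest Wasserstein distance from the Hilbert-Schmidt ensemble tends to $1/\sqrt2$, the typical Bures distance between two independent random states. For a bounded ratio of subsystem dimensions and $k\le 2^{n^2}$, the largest distance is of order $\min(1,n^2/k)$. Of order $n^2$ moments are then necessary and sufficient to reach a small fixed accuracy. No finite number of these moments determines the ensemble. In contrast, a single positive non-integer moment of the root fidelity, known for every fixed state, does determine it.

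## I. INTRODUCTION

Random quantum states are the standard against which the states of chaotic and complex systems are judged. The comparison is made through a few statistics whose random matrix values can be calculated. Distances between states are natural candidates, since they measure distinguishability [1]. It is therefore of interest to know how much has been established when these statistics agree.

Let $n\ge2$. For positive semidefinite $n\times n$ matrices, the root fidelity is

$$f(\sigma,\rho)=\operatorname{tr}\sqrt{\sqrt\sigma\,\rho\sqrt\sigma},\tag{1}$$

the sum of the square roots of the eigenvalues of $\sigma\rho$. For density matrices, the squared Bures distance is

$$D(\sigma,\rho)=d_B^2(\sigma,\rho)=2-2f(\sigma,\rho).\tag{2}$$

We use the standard inequalities $\frac12\|\sigma-\rho\|_1\le d_B(\sigma,\rho)$ and $d_B(GG^\dagger,G'G'^\dagger)\le\|G-G'\|_2$, where the norms are the trace and Hilbert-Schmidt norms [1].

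An ensemble is a Borel probability measure on the set $\mathcal D_n$ of density matrices. For $m\ge n$, the Hilbert-Schmidt ensemble $\mu$ is the law of $GG^\dagger$, with $G$ uniform on the unit sphere of complex $n\times m$ matrices. Its density is proportional to $(\det\rho)^{m-n}$ [2].

Życzkowski and Sommers obtained the moments of $f$ for two such states [3], and Laha, Aggarwal and Kumar found its mean when one state is fixed [4]. Laha and Kumar then derived the variance of $D$ for an arbitrary fixed state and for two random states. They compared the mean and variance with data from coupled kicked tops and a spin chain [5]. We write $\bar D$ for the mean of $D$ between two independent states drawn from $\mu$. For $m=n\to\infty$ it tends to $1/2$ [6].

In the present work we ask how far this comparison can be improved by adding moments. We call an ensemble $\nu$ *$k$-matching* if

$$\int D(\sigma,\rho)^l\,d\nu(\rho)=\int D(\sigma,\rho)^l\,d\mu(\rho)\quad\text{for all }\sigma\in\mathcal D_n,\ 1\le l\le k.\tag{3}$$

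One may equivalently replace $D$ by $f$. A 2-matching ensemble obeys the mean and variance formulas of Refs. [4,5] for every fixed state and, by Fubini's theorem, for two independent random states. We measure what Eq. (3) leaves undetermined by

$$W(\nu,\mu)=\inf\langle D(\rho',\rho)\rangle^{1/2},\qquad \mathcal E_k=\sup_{\nu\ k\text{-matching}}W(\nu,\mu).\tag{4}$$

The infimum is over couplings of $\rho'\sim\nu$ and $\rho\sim\mu$, so $W$ is the quadratic Wasserstein metric of $d_B$.

We prove three results for all $m\ge n\ge2$, with $c$ and $C$ positive absolute constants. First, for $1\le k\le n$,

$$\bar D-C\sqrt{\frac kn\ln\frac{2n}k}\ \le\ \mathcal E_k^2\ \le\ \bar D.\tag{5}$$

Thus an ensemble can have exactly the right mean and variance for every fixed state, while its best coupling with $\mu$ improves on independent sampling by only $o(1)$.

Second, for every $k\ge1$, with $\kappa=1+k/n^2$,

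$$c\,e^{-4m/n}\,\kappa^{-n^2/(n^2-2)}\ \le\ \mathcal E_k\ \le\ \min\Big(\sqrt2,\frac{20n^2}{k}\Big).\tag{6}$$

For $k\le2^{n^2}$ we have $\kappa^{2/(n^2-2)}\le16$. In this range, and for bounded $m/n$, both sides are of order $\min(1,n^2/k)$.

Third, for any non-integer $q>0$ and any ensemble $\nu$,

$$\int f(\sigma,\rho)^q\,d\nu(\rho)=\int f(\sigma,\rho)^q\,d\mu(\rho)\ \text{ for all }\sigma\in\mathcal D_n\quad\Longrightarrow\quad\nu=\mu.\tag{7}$$

The closest earlier results that we know concern polynomial moments. Mixed-state designs are finite ensembles reproducing such moments [7]. Yao *et al.* construct finite pure-state ensembles with equal low polynomial moments and well separated supports [8]. These constructions do not give Eq. (3), since $f$ is not a polynomial, and we show below that no finite ensemble is even 1-matching. Our upper bound in Eq. (6) is a reduction to spherical designs, whose Wasserstein error is known to decay as the inverse degree [9]. Its dependence on the dimension is that of the Jackson theorem of Newman and Shapiro [10]. The contrast between Eqs. (6) and (7) parallels the exceptional exponents for potentials of measures on normed spaces [11].

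In Sec. II we expand the powers of $f$ in spherical functions. In Sec. III we construct the ensembles that give the lower bounds. Section IV contains the upper bound in Eq. (6) and the proof of Eq. (7), and Sec. V concludes. Four technical steps are carried out in the Appendixes.

## II. MOMENTS OF THE ROOT FIDELITY IN TERMS OF SPHERICAL FUNCTIONS

### A. Separation of the two density matrices

We first recall the spherical functions of positive matrices. Let $X>0$ have eigenvalues $x_1^2,\dots,x_n^2$, with $x_a>0$. For $\alpha\in\mathbb C^n$ put

$$\mathcal A_\alpha(x)=\det[x_b^{\alpha_a}]_{a,b=1}^n,\qquad\Delta(\alpha)=\prod_{a<b}(\alpha_a-\alpha_b).$$

Let $\alpha^0=(2n-2,\dots,2,0)$ and $V=\mathcal A_{\alpha^0}=\prod_{a<b}(x_a^2-x_b^2)$. Let $\tau_a(X)$ be the ratio of the leading principal minors of orders $a$ and $a-1$, and set

$$P_\alpha(X)=\prod_{a=1}^n\tau_a(X)^{(\alpha_a-\alpha^0_a)/2}.$$

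The Gelfand-Naimark formula [12,13] states that

$$\phi_\alpha(X):=\int P_\alpha(UXU^\dagger)\,dU=\frac{\Delta(\alpha^0)}{\Delta(\alpha)}\,\frac{\mathcal A_\alpha(x)}{V(x)}.\tag{8}$$

Here $dU$ is the Haar probability measure on $U(n)$, and coincident arguments are understood by continuity. In particular, $\phi_\alpha$ is unchanged by permuting the entries of $\alpha$. For any function $\Phi$ of eigenvalues, $\Phi(\sigma\rho)$ means $\Phi(\sqrt\sigma\rho\sqrt\sigma)$.

For invertible lower triangular $S$ we have $P_\alpha(SXS^\dagger)=P_\alpha(SS^\dagger)P_\alpha(X)$. Let $\sigma,\rho>0$, and factor $U\sqrt\sigma=S\widetilde U$, with $\widetilde U$ unitary and $S$ lower triangular with positive diagonal. Equation (8) gives

$$\phi_\alpha(\sigma\rho)=\int P_\alpha(U\sigma U^\dagger)\,P_\alpha(\widetilde U\rho\widetilde U^\dagger)\,dU.\tag{9}$$

Averaging over conjugations of $\rho$ yields the usual product formula,

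$$\int\phi_\alpha(\sigma U\rho U^\dagger)\,dU=\phi_\alpha(\sigma)\phi_\alpha(\rho).\tag{10}$$

Now let $u=\sum_a x_a=\operatorname{tr}\sqrt X$. Let $\Lambda_l$ be the set of strictly decreasing integer vectors $\alpha$ with $\alpha_a\ge\alpha_a^0$ and $\sum_a(\alpha_a-\alpha^0_a)=l$.

Multiplying $\mathcal A_\alpha$ by $u$ raises one exponent by one in all possible ways, and terms with a repeated exponent vanish. Every $\alpha\in\Lambda_l$ can be reached from $\alpha^0$ in this manner, by raising the first exponent to its final value, then the second, and so on. Hence $u^lV$ is a combination of all $\mathcal A_\alpha$, $\alpha\in\Lambda_l$, with positive coefficients. This means that

$$f(\sigma,\rho)^l=\sum_{\alpha\in\Lambda_l}c_\alpha\,\phi_\alpha(\sigma\rho),\qquad c_\alpha>0,\tag{11}$$

and therefore

$$\int f(\sigma,U\rho U^\dagger)^l\,dU=\sum_{\alpha\in\Lambda_l}c_\alpha\,\phi_\alpha(\sigma)\phi_\alpha(\rho).\tag{12}$$

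The $\phi_\alpha$ with $\alpha\in\Lambda_l$ are linearly independent. We can thus choose matrices $\sigma_i>0$ for which the square matrix $[\phi_\alpha(\sigma_i)]$ is invertible. Equation (12) then gives

$$\phi_\alpha\in\operatorname{span}\Big\{Y\mapsto\int f(\sigma_i,UYU^\dagger)^l\,dU\Big\},\qquad\alpha\in\Lambda_l.\tag{13}$$

### B. Unitarily invariant ensembles

By Eqs. (12) and (13), a unitarily invariant ensemble of invertible states is 2-matching exactly when it has the correct averages $\langle\phi_\alpha\rangle$ for $\alpha\in\Lambda_1\cup\Lambda_2$. There are $n+\binom n2+1$ such functions, one of which is $\operatorname{tr}\rho/n$. For these ensembles, the mean and variance for all fixed states therefore amount to $n(n+1)/2$ conditions.

For a qubit, the three functions are proportional to $u+u^{-1}$, $u-u^{-1}$ and $u^2-1$. Two-point Gaussian quadrature in $u$, with weight $u^{-1}d\mu$, reproduces their averages and the total mass. Hence a mixture of the uniform measures on two concentric spheres in the Bloch ball is 2-matching.

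As a check, for $m=n=2$ one finds $\langle u\rangle=44/35$ and $\langle u^{-1}\rangle=4/5$. Equation (12) then gives the mean root fidelity $992/1225$ for two random states, as in Ref. [3].

## III. DISTANT ENSEMBLES WITH THE HILBERT-SCHMIDT MOMENTS

### A. Construction

A finite ensemble cannot be 1-matching. If its states are $\rho_i$ and its weights are $w_i>0$, then Eq. (3) for pure $\sigma$ requires

$$\sum_iw_i\langle v|\rho_i|v\rangle^{1/2}=\langle\sqrt{\rho_{11}}\rangle_\mu\,\|v\|\qquad(v\in\mathbb C^n).$$

The quadratic forms involved are irreducible over the reals, and square roots of non-proportional irreducible forms are linearly independent. So the ensemble is the point mass at $\mathbb 1/n$. This contradicts the strict Jensen inequality $\langle\sqrt{\rho_{11}}\rangle_\mu<n^{-1/2}$.

We therefore take a finite ensemble and apply a small random unitary to it. The law of this unitary uses sine profiles of the kind familiar from unitary estimation [14]. Fix an integer $M\ge n$, put $R=M/n$ and $L=M-n$, and define

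$$g_a(\theta)=\sqrt{\frac2{M+1}}\sum_{b=1}^M\sin\Big(\frac{\pi ab}{M+1}\Big)e^{i(b-1)\theta},\qquad1\le a\le n.$$

These functions are orthonormal for $d\theta/2\pi$. For $U$ with eigenangles $\theta_1,\dots,\theta_n$, let

$$\chi(U)=\left|\frac{\det[g_a(\theta_b)]}{\det[e^{i(n-a)\theta_b}]}\right|^2.\tag{14}$$

By the Weyl integration formula, $\chi(U)dU$ is a probability measure whose one-point function is $\sum_a|g_a|^2$. The sine vectors are eigenvectors of the adjacency matrix of a path, which gives

$$\int|g_a|^2\cos\theta\,\frac{d\theta}{2\pi}=\cos\frac{\pi a}{M+1}.$$

Since $\chi$ is invariant under conjugation, the mean of $U$ is a multiple of the identity. For every state $\rho$ we obtain

$$\int D(\rho,U\rho U^\dagger)\chi\,dU\le\int\|(U-\mathbb 1)\sqrt\rho\|_2^2\,\chi\,dU=\frac2n\sum_{a=1}^n\Big(1-\cos\frac{\pi a}{M+1}\Big)\le\frac{\pi^2}{R^2}.\tag{15}$$

This smoothing leaves only finitely many of the conditions (3). Let $\mathcal V$ be the real span of the following functions of an invertible state:

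$$\rho\mapsto\int f(\sigma,U\rho U^\dagger)^l\chi(U)\,dU,\qquad\sigma>0,\quad0\le l\le k.$$

With $p_j=2j(n-j)$ and $s_j=\lfloor k/2\rfloor+p_j/2$, we show in Appendix A that

$$\dim\mathcal V\le N:=\sum_{j=0}^{\min(k,n)}\binom{n^2-p_j+s_j}{s_j}\binom{4nL+p_j}{p_j}.\tag{16}$$

Richter's theorem [15] applies to a space of real integrable functions of dimension at most $N$ on any measure space. It provides a positive measure on at most $N$ points that gives all these functions the same integrals. We apply it to $\mathcal V$ and $\mu$. Since $\mathcal V$ contains the constants, the result is a probability measure $\nu_0$ on at most $N$ states $\rho_i$.

Let $\nu$ be the law of $U\rho U^\dagger$, where $\rho\sim\nu_0$ and $U\sim\chi\,dU$ are independent. For $\sigma>0$ and $l\le k$, unitary invariance of $\mu$ gives

$$\int f(\sigma,\rho)^l\,d\nu=\iint f(\sigma,U\rho U^\dagger)^l\chi(U)\,dU\,d\mu=\int f(\sigma,\rho)^l\,d\mu.$$

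Continuity extends this to singular $\sigma$. Thus $\nu$ is $k$-matching, and Eq. (15) gives

$$W(\nu,\nu_0)\le\pi/R.\tag{17}$$

### B. Mean, variance and other low moments

For any 1-matching ensemble, the independent coupling with $\mu$ has mean cost $\bar D$. This proves the upper bound in Eq. (5).

For the lower bound, let $k\le n$ and choose $M=\lceil n^2/k\rceil$. Then $R\ge n/k$ and $L\le n^2/k$. In Eq. (16), both $p_j$ and $s_j$ are at most $2kn$. The coefficient $\binom{x+y}y$ increases in both $x$ and $y$ and is at most $[e(1+x/y)]^y$. Hence

$$N\le(k+1)\Big[e^2\Big(1+\frac n{2k}\Big)\Big(1+\frac{2n^2}{k^2}\Big)\Big]^{2kn},\qquad\ln N\le C'kn\ln\frac{2n}k,\tag{18}$$

with $C'$ absolute.

Put $h(\sigma)=\int D(\sigma,\rho)\,d\mu(\rho)$. This function is unitarily invariant, so $\int h\,d\nu_0=\int h\,d\nu=\bar D$.

The function $D(\sigma,GG^\dagger)=2-2\|\sqrt\sigma G\|_1$ is 2-Lipschitz in $G$. On the unit sphere of $\mathbb R^{2nm}$, a centered 1-Lipschitz function $F$ satisfies $\langle e^{tF}\rangle\le e^{t^2/(2nm)}$ [16]. Bounding the exponential of a maximum by the sum of the exponentials and optimizing $t$ gives

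$$\Big\langle\max_i\,[h(\rho_i)-D(\rho_i,\rho)]\Big\rangle_\mu\le2\sqrt{\frac{2\ln N}{nm}}.$$

In any coupling of $\rho'\sim\nu_0$ with $\rho\sim\mu$, the cost $D(\rho',\rho)$ is at least $h(\rho')$ minus this maximum. Consequently

$$W(\nu_0,\mu)^2\ge\bar D-2\sqrt{\frac{2\ln N}{nm}}.\tag{19}$$

Since $W\le\sqrt2$, Eq. (17) shows that replacing $\nu_0$ by $\nu$ changes the left side by at most $2\sqrt2\,\pi k/n$. Equations (18) and (19) now prove Eq. (5).

For $k=2$, the ensemble $\nu$ consists of $e^{O(n\ln n)}$ clusters, each of root-mean-square radius at most $2\pi/n$. For $m=n$, its distance from $\mu$ tends to $1/\sqrt2$.

### C. An arbitrary number of moments

Now let $k$ be arbitrary and suppose $R\ge\kappa$. We have $n^2-p_j+s_j\le n^2\kappa$ and $4nL+p_j\le4n^2R$. The $j$th term of Eq. (16) is therefore at most

$$\frac{(n^2\kappa)^{n^2-p_j}(4n^2R)^{p_j}}{(n^2-p_j)!\;p_j!}\le(2e)^{n^2}\kappa^{n^2-p_j}(4R)^{p_j}.$$

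Using $p_j\le n^2/2$ and $n+1\le2^{n^2}$, we get

$$N\le(8e)^{n^2}(\kappa R)^{n^2/2}.\tag{20}$$

The exponent of $R$ is smaller than the dimension $n^2-1$ of $\mathcal D_n$. For large $R$, the clusters are therefore too few to cover $\mu$.

To make this quantitative, we show in Appendix B that for every state $\sigma$ and every $s>0$,

$$\mu\{\rho:d_B(\sigma,\rho)\le s\}\le e^{n(m-n)}(4s)^{n^2-1}.\tag{21}$$

Take $s=4\pi/R$ and $M=\lceil nR_0\rceil$, where

$$R_0=\big[(128\pi)^2e^{2m/n}\kappa\big]^{n^2/(n^2-2)}.$$

Then $\kappa\le R_0\le R\le2R_0$. The balls of radius $s$ around the $\rho_i$ have total $\mu$-measure at most

$$\frac1{16\pi}(128\pi)^{n^2}e^{nm}\kappa^{n^2/2}R^{1-n^2/2}\le\frac1{16\pi}.$$

Hence $W(\nu_0,\mu)\ge s/2=2\pi/R$, and Eq. (17) gives $W(\nu,\mu)\ge\pi/(2R_0)$. Since $n^2/(n^2-2)\le2$, this is the lower bound in Eq. (6).

## IV. WHAT THE MOMENTS DO DETERMINE

### A. Integer moments

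Let $\nu$ now be any $k$-matching ensemble. The bound $W\le\sqrt2$ always holds, so in proving Eq. (6) we may assume $k\ge4n^2$. Put $t=\lfloor k/2\rfloor$.

The polynomial $(\sum_ax_a^2)^tV$ is a combination of alternants $\mathcal A_\alpha$ with distinct nonnegative even exponents. After sorting, these exponent vectors lie in $\Lambda_{2t}$. By Eq. (13) there are constants $b_i$ such that

$$(\operatorname{tr}Y)^t=\sum_ib_i\int f(\sigma_i,UYU^\dagger)^{2t}\,dU.\tag{22}$$

This holds for $Y>0$, and by continuity for $Y\ge0$.

Set $Y=\sqrt A\rho\sqrt A$ with $A>0$. The integrand becomes $f(\sqrt AU^\dagger\sigma_iU\sqrt A,\rho)^{2t}$. Since $f$ is homogeneous in its first argument, $\nu$ and $\mu$ give the same average to $(\operatorname{tr}A\rho)^t$. By polarization and $\operatorname{tr}\rho=1$, they agree on all polynomials in $\rho$ of degree at most $t$.

Lift both ensembles to the unit sphere of $\mathbb C^{n\times n}$ by $G=\sqrt\rho\,U$, with $U$ Haar distributed. A polynomial of degree at most $2t$ in $G$ and $\overline G$, averaged over right unitary multiplication, is a polynomial of degree at most $t$ in $GG^\dagger$. This is the first fundamental theorem of invariant theory. The two lifts therefore agree on polynomials of degree at most $2t$.

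In Appendix C we construct a real polynomial $Q$ of degree at most $t$ with two properties. The kernel $K(G,G')=Q(\operatorname{Re}\operatorname{tr}G^\dagger G')^2$ is a probability density in $G'$ with respect to the uniform measure, and

$$\int\|G-G'\|_2^2\,K(G,G')\,dG'\le\frac{11n^4}{t^2}.\tag{23}$$

As $K$ has degree at most $2t$ in $G$, it carries the two lifts to the same measure. The map $G\mapsto GG^\dagger$ does not increase distances. The triangle inequality and $t\ge k/3$ then give

$$W(\nu,\mu)\le\frac{2\sqrt{11}\,n^2}t\le\frac{20n^2}k,$$

which completes the proof of Eq. (6).

### B. A single non-integer moment

Assume the hypothesis of Eq. (7) and put $\eta=\nu-\mu$. We first replace $f^q$ by a kernel that decays near singular matrices. Choose an integer $J$ with $nJ\ge q+2n(n-1)+1$, and define

$$\Psi(X)=\frac1{V}\prod_{a=1}^n\big(x_a^J\partial_{x_a}^J\big)\big[Vu^q\big].\tag{24}$$

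In Appendix D we show that $\Psi$ is smooth on positive definite matrices and that

$$\int_{\rho>0}\Psi(\sigma\rho)\,d\eta(\rho)=0\qquad\text{for all }\sigma>0.\tag{25}$$

The function $\Psi$ is not identically zero. Write $V=u^\epsilon V_1$, where $\epsilon$ is a nonnegative integer and the polynomial $V_1$ is not divisible by $u$. Then

$$\prod_a\partial_{x_a}^J[Vu^q]=u^{q+\epsilon-nJ}\Big[V_1\prod_{b=0}^{nJ-1}(q+\epsilon-b)+u\cdot(\text{a polynomial})\Big].$$

The bracket is nonzero because $q$ is not an integer.

Let $\mathcal X$ be the set of positive matrices of determinant one. Its invariant measure has radial part proportional to $V^2$ times Lebesgue measure on the hyperplane $\sum_a\ln x_a=0$. By homogeneity, on $\mathcal X$ we have

$$|V\Psi|\le\text{const}\cdot u^{q+n(n-1)-nJ},\qquad|V|\le u^{n(n-1)}.$$

Thus $V\Psi$ and $V^2\Psi$ are both $O(1/u)$ and decay exponentially on that hyperplane. In particular, $\Psi$ is integrable on $\mathcal X$.

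Let $\widetilde\eta$ be the image of $(\det\rho)^{q/(2n)}d\eta$, restricted to $\rho>0$, under $\rho\mapsto\rho/(\det\rho)^{1/n}$. This is a finite signed measure on $\mathcal X$. Since $\Psi$ is homogeneous of degree $q/2$ in $X$, Eq. (25) becomes

$$\int\Psi(\sigma Y)\,d\widetilde\eta(Y)=0\qquad(\sigma\in\mathcal X).\tag{26}$$

For real $\xi$ with $\sum_a\xi_a=0$, let $\omega_\xi$ be $\phi_\alpha$ with $\alpha_a=n-1+i\xi_a$. On $\mathcal X$, Eq. (8) gives

$$|\omega_\xi|\le\omega_0=\prod_{a<b}\frac{\ln(x_a/x_b)}{\sinh\ln(x_a/x_b)}\le1.$$

We may thus multiply Eq. (26) by $\omega_\xi(\sigma^{-1}B)$, where $B\in\mathcal X$, and integrate over $\sigma\in\mathcal X$. Substituting $\sigma=Y^{-1/2}ZY^{-1/2}$ and using Eq. (10), we find

$$\widehat\Psi(\xi)\int\omega_\xi(BY)\,d\widetilde\eta(Y)=0,\qquad\widehat\Psi(\xi)=\int_{\mathcal X}\Psi(Z)\,\omega_\xi(Z^{-1})\,dZ.\tag{27}$$

By Eq. (8), $\Delta(\xi)\widehat\Psi(\xi)$ is a nonzero constant times the Fourier transform of $V\Psi$ in the variables $\ln x_a$. That transform is real analytic and not identically zero. So the integral against $\widetilde\eta$ in Eq. (27) vanishes for almost every $\xi$.

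Let $\Phi$ be smooth, unitarily invariant and compactly supported on $\mathcal X$. Fourier inversion of the antisymmetric function $V\Phi$ writes $\Phi$ as an integral of the $\omega_\xi$ against an integrable weight. Hence $\int\Phi(BY)\,d\widetilde\eta(Y)=0$ for every $B$. Letting $\Phi$ run through an approximate identity gives $\widetilde\eta=0$.

Thus $\nu$ and $\mu$ agree on invertible states. These states carry all the mass of $\mu$, so $\nu=\mu$. This proves Eq. (7).

## V. SUMMARY AND OUTLOOK

We have determined how much is certified by exact agreement with the Hilbert-Schmidt moments of the squared Bures distance. For $m=n$, the mean and variance, or any $o(n)$ initial moments, allow an ensemble to stay at the typical distance between independent states. For bounded $m/n$ and $k\le2^{n^2}$, the first $k$ moments certify an accuracy of order $\min(1,n^2/k)$ and no better. One positive non-integer moment of the root fidelity, known for all fixed states, identifies the ensemble exactly.

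These statements concern the strength of the benchmark. They do not assert that the physical systems studied in Ref. [5] behave like the ensembles constructed here.

Several questions remain. We have not located the point between $k\sim n$ and $k\sim n^2$ at which $\mathcal E_k^2$ leaves $\bar D$. Our bounds do not match for $m\gg n$, or for $k$ far beyond $2^{n^2}$. Finally, Eq. (7) is a uniqueness statement, and a stability estimate would be needed to turn it into a numerical test.

## APPENDIX A: PROOF OF EQ. (16)

We first sort the exponents by parity. Let $\alpha\in\Lambda_l$, $l\le k$, have $j$ odd entries and $r=n-j$ even entries. Each odd entry has been raised at least once, so $j\le\min(k,n)$. List the even entries first and then the odd ones, each group in decreasing order. They take the forms

$$2(\beta_a+r-a)\quad(1\le a\le r),\qquad2(\gamma_b+j-b)+1\quad(1\le b\le j),$$

where $\beta$ and $\gamma$ are partitions. The entries sum to $n(n-1)+l$, which gives

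$$|\beta|+|\gamma|=rj+\frac{l-j}2\le s_j.$$

Let $X_1$ be the leading $r\times r$ block of $X$, and let $X_2$ be its $j\times j$ Schur complement. The numbers $\tau_a(X)$ are those of $X_1$ followed by those of $X_2$. For the reordered $\alpha$, therefore,

$$P_\alpha(X)=(\det X_1)^{-j}(\det X_2)^{1/2}\prod_a\tau_a(X_1)^{\beta_a}\prod_b\tau_b(X_2)^{\gamma_b}.\tag{A1}$$

The two products are products of nonnegative integer powers of leading minors. They are polynomials in $X_1$ and $X_2$ of degrees $|\beta|$ and $|\gamma|$.

Let $\mathcal Q_j$ consist of the functions $(\det X_1)^{-j}(\det X_2)^{1/2}$ times a polynomial of degree at most $s_j$ in $(X_1,X_2)$. There are $r^2+j^2=n^2-p_j$ real variables, so

$$P_\alpha\in\mathcal Q_j,\qquad\dim\mathcal Q_j\le\binom{n^2-p_j+s_j}{s_j}.\tag{A2}$$

The space $\mathcal Q_j$ is invariant under conjugation of $X$ by the block diagonal group $H=U(r)\times U(j)$.

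Next, let $\mathcal B$ consist of the functions $(\det U)^{-L}$ times a holomorphic polynomial of degree at most $2nL$ in $U$. This space is invariant under left translation, and its elements extend uniquely to holomorphic functions on $GL_n(\mathbb C)$. By the Cauchy-Binet formula, the ratio in Eq. (14) is a combination of Schur polynomials $\mathsf s_\lambda(U)$ with $\lambda_1\le L$. For unitary $U$,

$$\overline{\mathsf s_\lambda(U)}=(\det U)^{-L}\,\mathsf s_{(L-\lambda_n,\dots,L-\lambda_1)}(U).$$

Hence $\chi\in\mathcal B$.

Apply Eq. (9) to the reordered $\alpha$, smooth with $\chi$, and change variables. The result is

$$\int\phi_\alpha(\sigma U\rho U^\dagger)\chi(U)\,dU=\int\zeta(U')\,P_\alpha(U'\rho U'^\dagger)\,dU',$$

where

$$\zeta(U')=\int P_\alpha(U\sigma U^\dagger)\,\chi(\widetilde U^{-1}U')\,dU$$

belongs to $\mathcal B$. By Eq. (11), $\mathcal V$ is thus contained in the sum over $j$ of the images of the maps

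$$I_j\Xi(\rho)=\int\Xi(U,U\rho U^\dagger)\,dU,\qquad\Xi\in\mathcal B\otimes\mathcal Q_j.\tag{A3}$$

It remains to bound the rank of $I_j$. Averaging $\Xi(hU,hXh^\dagger)$ over $h\in H$ does not change $I_j\Xi$. We may therefore restrict to those $\Xi$ for which

$$\Xi(hU,hXh^\dagger)=\Xi(U,X)\qquad(h\in H).\tag{A4}$$

This identity extends holomorphically to $U\in GL_n(\mathbb C)$. We claim that such a $\Xi$ is determined by its values at

$$g(Z,Z')=\begin{pmatrix}\mathbb 1_r&0\\Z&\mathbb 1_j\end{pmatrix}\begin{pmatrix}\mathbb 1_r&Z'\\0&\mathbb 1_j\end{pmatrix},\qquad Z\in\mathbb C^{j\times r},\quad Z'\in\mathbb C^{r\times j}.$$

Suppose $\Xi(g,\cdot)=0$ for all these $g$. Equation (A4) gives $\Xi(hg,\cdot)=0$ for $h\in H$, and holomorphy extends this to $h\in GL_r(\mathbb C)\times GL_j(\mathbb C)$. Every invertible matrix with an invertible leading $r\times r$ block has the form $hg$. Hence $\Xi=0$, which proves the claim.

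Now $\det g=1$, and the entries of $g$ have degree at most two. So $\Xi(g(Z,Z'),\cdot)$ is a $\mathcal Q_j$-valued polynomial of degree at most $4nL$ in $2rj=p_j$ variables. Therefore

$$\operatorname{rank}I_j\le\binom{4nL+p_j}{p_j}\dim\mathcal Q_j.$$

The cases $j=0$ and $j=n$ are included, with empty blocks omitted. Real functions have the same real and complex linear dimension, so summing over $j$ proves Eq. (16).

## APPENDIX B: PROOF OF EQ. (21)

For $m=n$, the measure $\mu$ is uniform on the convex body $\mathcal D_n$. If $d_B(\sigma,\rho)\le s$, then $(\rho-\sigma)/s$ is traceless with trace norm at most two. Its positive and negative parts have equal traces, at most one. Adding the same multiple of the identity to both shows that $(\rho-\sigma)/s\in\mathcal D_n-\mathcal D_n$.

The Rogers-Shephard inequality [17] states that a $p$-dimensional convex body $\mathcal K$ satisfies $\operatorname{vol}(\mathcal K-\mathcal K)\le\binom{2p}p\operatorname{vol}\mathcal K$. Taking $p=n^2-1$ and using $\binom{2p}p\le4^p$ proves Eq. (21) for $m=n$.

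For $m>n$, the density relative to the uniform measure is $(\det\rho)^{m-n}/\langle(\det\rho)^{m-n}\rangle$, where the average is uniform. We have $\det\rho\le n^{-n}$.

A uniform state is a square complex Wishart matrix divided by its trace. The determinant of that matrix is a product of gamma variables of shapes $1,\dots,n$, and its trace is a gamma variable of shape $n^2$. With $\psi$ the digamma function,

$$\langle\ln\det\rho\rangle=\sum_{a=1}^n\psi(a)-n\psi(n^2)=n\psi(n+1)-n-n\psi(n^2)\ge-n\ln n-n.$$

By Jensen's inequality, the relative density is at most $e^{n(m-n)}$. This proves Eq. (21).

## APPENDIX C: PROOF OF EQ. (23)

We use a squared polynomial kernel, following the method of Refs. [10,18]. For uniform $G'$, the variable $y=\operatorname{Re}\operatorname{tr}G^\dagger G'$ has density proportional to $(1-y^2)^{\lambda-1/2}$, where $\lambda=n^2-1$. Its orthonormal Gegenbauer polynomials satisfy

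$$yC_a=w_{a+1}C_{a+1}+w_aC_{a-1},\qquad4w_a^2=1-\frac{\lambda(\lambda-1)}{(a+\lambda)(a+\lambda-1)},\quad w_a>0.$$

In particular, $2w_a\ge4w_a^2\ge1-\lambda^2/a^2$.

Let $s=\lceil t/2\rceil$ and

$$Q=\sum_{b=1}^sv_b\,C_{t-s+b},\qquad v_b=\sqrt{\frac2{s+1}}\sin\frac{\pi b}{s+1}.$$

Then $\langle Q^2\rangle=1$ and $\sum_{b<s}v_bv_{b+1}=\cos[\pi/(s+1)]$. All indices that occur are at least $t/2$, and $t\ge2n^2>2\lambda$. The recurrence therefore gives

$$\langle yQ^2\rangle\ge\Big(1-\frac{4\lambda^2}{t^2}\Big)\cos\frac\pi{s+1}.$$

Since $\|G-G'\|_2^2=2-2y$, the left side of Eq. (23) is at most $(8\lambda^2+4\pi^2)/t^2\le11n^4/t^2$.

## APPENDIX D: PROOF OF EQ. (25)

By homogeneity, $\int f(\sigma,\rho)^q\,d\eta(\rho)=0$ for all $\sigma>0$. We first check that this identity may be differentiated in $\sigma$, although $\nu$ may give weight to singular states.

Near $\sigma_0>0$, write $\sigma=\sqrt{\sigma_0}(\mathbb 1+Z)\sqrt{\sigma_0}$. Put $Y=\sqrt{\sigma_0}\rho\sqrt{\sigma_0}$ and $Y_t=tY(\mathbb 1+tY)^{-1}$. The identity $\int_0^\infty t^{-3/2}\ln(1+ty)\,dt=2\pi\sqrt y$ gives

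$$f(\sigma,\rho)=\operatorname{tr}\sqrt Y+\frac1{2\pi}\int_0^\infty t^{-3/2}\operatorname{tr}\ln(\mathbb 1+ZY_t)\,dt.$$

For complex $Z$ of operator norm below $1/2$, the logarithmic series gives $|\operatorname{tr}\ln(\mathbb 1+ZY_t)|\le\operatorname{tr}Y_t$. The second term is therefore holomorphic in $Z$ and at most $\frac12\operatorname{tr}\sqrt Y$ in modulus. So $f^q$ is holomorphic on this ball and bounded uniformly in $\rho$. Cauchy's estimates justify differentiation under the integral to all orders.

Let $\det(\partial_X)$ be the constant-coefficient operator on Hermitian matrices defined by $\det(\partial_X)e^{\operatorname{tr}XY}=(\det Y)e^{\operatorname{tr}XY}$. Set

$$\mathcal L_s=(\det X)^{1+s}\det(\partial_X)(\det X)^{-s}.$$

By the chain rule, $\mathcal L_s$ commutes with the substitutions $X\mapsto BXB^\dagger$ for invertible $B$.

For a smooth function $\Phi$ of the eigenvalues $\lambda_a=x_a^2$, Harish-Chandra's formula [19] states that

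$$\det(\partial_X)\Phi=V^{-1}\prod_a\partial_{\lambda_a}(V\Phi).$$

It follows that $\mathcal L_s\Phi=V^{-1}\prod_a(\frac12x_a\partial_{x_a}-s)(V\Phi)$. Since $\prod_{b=0}^{J-1}(x\partial_x-b)=x^J\partial_x^J$, the operator

$$\mathcal L=2^{nJ}\,\mathcal L_{(J-1)/2}\cdots\mathcal L_{1/2}\,\mathcal L_0$$

sends $(\operatorname{tr}\sqrt X)^q$ to $\Psi(X)$. In particular, $\Psi$ is smooth.

Apply $\mathcal L$ in the variable $\sigma$. For invertible $\rho$, covariance gives $\mathcal Lf(\sigma,\rho)^q=\Psi(\sigma\rho)$. For singular $\rho$, choose an orthonormal basis whose last vector lies in its kernel. Then $f(\sigma,\rho)$ does not depend on the last row or column of $\sigma$, so $\mathcal L_0$ already annihilates $f^q$. Integrating against $\eta$ proves Eq. (25).

## References

[1] I. Bengtsson and K. Życzkowski, *Geometry of Quantum States*, 2nd ed. (Cambridge University Press, 2017).

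[2] K. Życzkowski and H.-J. Sommers, Induced measures in the space of mixed quantum states, J. Phys. A **34**, 7111 (2001).

[3] K. Życzkowski and H.-J. Sommers, Average fidelity between random quantum states, Phys. Rev. A **71**, 032313 (2005).

[4] A. Laha, A. Aggarwal, and S. Kumar, Random density matrices: Analytical results for mean root fidelity and mean-square Bures distance, Phys. Rev. A **104**, 022438 (2021).

[5] A. Laha and S. Kumar, Random density matrices: Analytical results for mean fidelity and variance of squared Bures distance, Phys. Rev. E **107**, 034206 (2023), arXiv:2211.05587.

[6] Z. Puchała, Ł. Pawela, and K. Życzkowski, Distinguishability of generic quantum states, Phys. Rev. A **93**, 062112 (2016).

[7] J. Czartowski, D. Goyeneche, M. Grassl, and K. Życzkowski, Iso-entangled mutually unbiased bases, symmetric quantum measurements and mixed-state designs, Phys. Rev. Lett. **124**, 090503 (2020).

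[8] J. Yao, P. Li, X. Chen, and Q. Zhuang, Hierarchy of discriminative power and complexity in learning quantum ensembles, arXiv:2601.22005.

[9] B. Borda and J.-C. Cuenin, Smoothing inequalities for transport metrics in compact spaces, arXiv:2510.21380.

[10] D. J. Newman and H. S. Shapiro, Jackson's theorem in higher dimensions, in *On Approximation Theory* (Birkhäuser, 1964).

[11] E. A. Gorin and A. L. Koldobskii, On potentials of measures in Banach spaces, Sibirsk. Mat. Zh. **28** (1987).

[12] I. M. Gelfand and M. A. Naimark, *Unitäre Darstellungen der klassischen Gruppen* (Akademie-Verlag, 1957); S. Helgason, *Groups and Geometric Analysis* (Academic Press, 1984), Chap. IV.

[13] M. Kieburg and H. Kösters, Products of random matrices from polynomial ensembles, arXiv:1601.03724.

[14] Y. Yang, R. Renner, and G. Chiribella, Optimal universal programming of unitary gates, Phys. Rev. Lett. **125**, 210501 (2020).

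[15] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, Bl. Deutsch. Ges. Versicherungsmath. **3**, 147 (1957); K. Schmüdgen, *The Moment Problem* (Springer, 2017), Chap. 1.

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001), Chap. 5.

[17] C. A. Rogers and G. C. Shephard, The difference body of a convex body, Arch. Math. **8**, 220 (1957).

[18] K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, Math. Program. **190**, 331 (2021).

[19] Harish-Chandra, Differential operators on a semisimple Lie algebra, Amer. J. Math. **79**, 87 (1957).
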